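\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{condition}[lemma]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathsf{E}}
\newcommand{\var}{\mathsf{Var}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}

\title{A short proof of asymptotic normality for graph-based two-sample tests with repeated observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Chen extended graph-based two-sample tests to data with repeated observations, either by averaging over equally optimal similarity graphs or by taking their union. In both cases the tests rest on a bivariate normal limit under the permutation null distribution. We give one elementary proof of both limits. After centering, the two statistics are a linear form and a quadratic form in the sample labels, and their coefficients have zero sums. The zero sums allow the labels to be replaced by independent ones at the cost of a second-moment calculation, and an integration by parts finishes the proof. No variance formula, subgraph count or earlier central limit theorem is used. The argument applies to arbitrary edge weights and needs fewer conditions than the original theorems.
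\end{abstract}

\section{Introduction}\label{sec:intro}

Comparing two samples of high-dimensional or non-Euclidean observations calls for tests that assume little about the data. Graph-based tests join similar observations by edges and count the edges that stay within each sample. They originate with \citet{FR79}, and now include the generalized test of \citet{CF17}, the weighted test of \citet{CCS18} and the max-type test of \citet{CC19}. These three tests are functions of two standardized statistics: $Z_w$, from a weighted sum of the within-sample counts, and $Z_d$, from their difference.

Repeated observations leave the similarity graph undetermined. Building on \citet{CZ13}, \citet{ZC22} removed the ambiguity by averaging over the admissible graphs or by taking their union. Their main theoretical result is that, in both versions, $(Z_w,Z_d)$ is asymptotically standard bivariate normal under the permutation null distribution (Theorems 5.5 and 5.12 of the arXiv version, whose numbering we use).

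The usual route to such limits has three stages. One works with independent labels, applies Stein's method for locally dependent sums jointly to the edge counts and the random sample size, and then conditions on that size. This route is taken by \citet{CZ13}, \citet{CF17} and \citet{CC19}. The conditions of \citet{ZC22} are modeled on it; their proofs are in a supplement that we have not seen. \citet{ZhuC24} refined the method and weakened the conditions considerably for unweighted graphs, and \citet{BC23} treated weighted graphs. The method of moments is an older alternative \citep{PMS89}. Recently, \citet{A26} characterized normality of a single edge count when the labels are independent.

In this paper we prove the two theorems of \citet{ZC22} together, in three steps:
\begin{enumerate}
\item[(1)] Both versions are edge counts in a weighted graph. Their centered values are exactly a linear and a quadratic form whose coefficients have zero sums (Section \ref{sec:forms}).
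\item[(2)] Because of the zero sums, the error made by switching to independent labels is controlled by a single pair of observations, whatever the graph (Lemma \ref{lem:couple}).
\item[(3)] For independent labels, the characteristic function nearly solves $\varphi'(t)=-t\varphi(t)$ (Lemma \ref{lem:indep}).
\end{enumerate}
The only limit theorems we invoke are those of L\'evy and Slutsky. The graph enters through a matrix norm and its degrees, so there are no dependency neighborhoods to enumerate, and there is no conditioning step.

The ingredients are known. The centering in (1) is the Hoeffding decomposition of a symmetric array \citep{BE86}, called $\mathcal U$-centering by \citet{SR14}. The coupling in (2) is that of \citet{H60}. The work closest to ours is that of \citet{LYW23}, who extended this coupling to quadratic forms in randomized experiments and then applied a limit theorem for homogeneous sums. Forms with zero sums are the harmonic polynomials of degrees one and two. \citet{FM19} compared harmonic polynomials of low degree under fixed-size and independent sampling, using a martingale decomposition and a general second-moment identity; for degree two we need only a direct calculation. Step (3) is the method of \citet{T80} with discrete integration by parts \citep[see][]{NPR10}. Its conclusion is of a familiar type; see \citet{dJ87}, \citet{C08} and, for a recent linear-bilinear version, \citet[Lemma S14]{TLSD26}. Our contribution is the reduction of the graph-based theorems to these steps, together with a short proof of each.

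Section \ref{sec:notation} sets up the notation, and Section \ref{sec:forms} carries out the algebra. The limit theorems are in Section \ref{sec:asym}. The two probabilistic lemmas are proved in full in Appendix \ref{sec:app}.

\section{Notations and preliminary setups}\label{sec:notation}

\subsection{Basic notations}

The pooled sample has $N=n_1+n_2\ge4$ observations. Put $p=n_1/N$ and $q=1-p$. Let $g_i=1$ if observation $i$ belongs to sample 1, and $g_i=0$ otherwise. Under the permutation null distribution, $g=(g_1,\dots,g_N)^T$ is uniform on the $0$--$1$ vectors with $n_1$ ones. The graphs are fixed for each $N$, and limits are taken as $N\to\infty$.

We write $|x|$ for the Euclidean norm of a vector, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The relation $\asymp$ means ``of the same order''; \citet{ZC22} denote it by $O(\cdot)$.

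\subsection{Similarity graphs on observations}\label{sec:graphs}

Suppose there are $K$ distinct values, that value $u$ occurs $m_u$ times, and that $C_0$ is a simple graph on the values, with $|C_0|$ edges. Let $\V_u$ be the set of neighbors of $u$ in $C_0$. Let $e_u$ be the degree of $u$, let $e_{u,2}$ be the number of edges meeting $\V_u$, and put $t_u=\sum_{v\in\V_u}m_v$.

An admissible graph on the observations consists of a spanning tree on the copies of each value and, for each $(u,v)\in C_0$, one edge from a copy of $u$ to a copy of $v$. The averaging approach gives a pair $\{i,j\}$ the weight $w_{ij}$ equal to the fraction of admissible graphs that contain it. The union approach gives weight one to each edge of the union $\bar G$ of these graphs. A spanning tree uses $m_u-1$ of the $\binom{m_u}2$ pairs of copies of $u$, so by symmetry the weights are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
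\hline
Values of $i$ and $j$, $i\ne j$ & Averaging $(a)$ & Union $(u)$\\ \hline
both equal to $u$ & $2/m_u$ & $1$\\
$u$ and $v$, with $(u,v)\in C_0$ & $1/(m_um_v)$ & $1$\\
otherwise & $0$ & $0$\\ \hline
\end{tabular}
\end{center}

\subsection{Basic quantities in the graph-based tests}

For any real symmetric matrix $W=(w_{ij})$ with zero diagonal, define
\begin{gather*}
R_1=\sum_{i<j}w_{ij}g_ig_j,\qquad R_2=\sum_{i<j}w_{ij}(1-g_i)(1-g_j),\\
R_w=(1-\hat p)R_1+\hat pR_2,\qquad R_d=R_1-R_2,\qquad \hat p=\frac{n_1-1}{N-2}.
\end{gather*}
Let $Z_w$ and $Z_d$ be $R_w$ and $R_d$ standardized by their permutation means and variances. The two columns of the table give the statistics of \citet{ZC22}, which carry the subscripts $(a)$ and $(u)$. The generalized statistic $S$ is the squared Mahalanobis distance of $(R_1,R_2)$ from its mean. The max-type statistic is $M(\kappa)=\max(\kappa Z_w,|Z_d|)$, for a fixed $\kappa>0$.

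\section{The extended statistics as centered forms}\label{sec:forms}

Let $d_i=\sum_jw_{ij}$ be the weighted degrees and $\bar d$ their average. Define a vector $b$ and a symmetric matrix $A$ with zero diagonal by
\[
b_i=d_i-\bar d,\qquad a_{ij}=w_{ij}-\frac{\bar d}{N-1}-\frac{b_i+b_j}{N-2}\quad(i\ne j).
\]
Then $\sum_ib_i=0$, and hence $\sum_{j\ne i}(b_i+b_j)=(N-2)b_i$. This gives the zero sums
\begin{equation}\label{eq:zero}
b^T\one=0,\qquad A\one=0.
\end{equation}
Put
\[
L(x)=\sum_ib_ix_i,\quad Q(x)=\sum_{i<j}a_{ij}x_ix_j,\quad
\sigma_d^2=\sum_ib_i^2,\quad \sigma_w^2=\sum_{i<j}a_{ij}^2,\quad \omega^2=\sum_{i<j}w_{ij}^2 .
\]

\begin{lemma}\label{lem:forms}
$R_d-\E R_d=L(g)$ and $R_w-\E R_w=Q(g)$.
\end{lemma}

\begin{proof}
We have $R_d=\sum_{i<j}w_{ij}(g_i+g_j-1)=L(g)+\text{const}$. Since $\sum_{i<j}(b_i+b_j)g_ig_j=(n_1-1)L(g)$, we also have $R_1=Q(g)+\hat pL(g)+\text{const}$. Hence $R_w=R_1-\hat pR_d=Q(g)+\text{const}$. Both forms have mean zero, by exchangeability and \eqref{eq:zero}.
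\end{proof}

The next lemma shows that centering changes $W$ very little.

\begin{lemma}\label{lem:norm}
$\sigma_w^2\ge\omega^2-2\|W\|^2$ and $\|A\|\le3\|W\|$.
\end{lemma}

\begin{proof}
For $i\ne j$ we can write $w_{ij}-a_{ij}=\gamma_i+\gamma_j$, with $\gamma_i=\frac{\bar d}{2(N-1)}+\frac{b_i}{N-2}$. By \eqref{eq:zero}, $\sum_{i<j}a_{ij}(\gamma_i+\gamma_j)=0$. Therefore
\[
\omega^2-\sigma_w^2=\tfrac12\|W-A\|_F^2=\sum_id_i\gamma_i
=\frac{N\bar d^{\,2}}{2(N-1)}+\frac{\sigma_d^2}{N-2}\le\frac{|W\one|^2}{N-2}\le2\|W\|^2 .
\]
In particular $\|W-A\|\le\|W-A\|_F\le2\|W\|$.
\end{proof}

\section{Asymptotics}\label{sec:asym}

\subsection{Statistics based on arbitrary weights}

When $\sigma_d>0$, define
\[
\delta=\max\left\{\frac{\|W\|}{\omega},\ \frac{\max_i|b_i|}{\sigma_d}\right\}.
\]

\begin{theorem}\label{thm:main}
If $\delta/(pq)\to0$, then $(Z_w,Z_d)^T\toD\mathcal N_2(0,\mathbf I_2)$ under the permutation null distribution.
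\end{theorem}

\begin{proof}
Since $\delta\to0$, Lemma \ref{lem:norm} gives $\sigma_w>0$ and $\|A\|/\sigma_w\le4\delta$ for large $N$. Since $\max_ib_i^2\ge\sigma_d^2/N$, we have $\delta\ge N^{-1/2}$, and so $Npq\to\infty$. By Lemma \ref{lem:couple}, it is then enough to find the limit of $(Q(X)/\sigma_w,\,L(X)/\sigma_d)$, where $X$ consists of independent standardized Bernoulli$(p)$ variables. For $\alpha^2+\beta^2=1$, apply Lemma \ref{lem:indep} with $H=\alpha A/\sigma_w$, $c=\beta b/\sigma_d$ and $\varepsilon=4\delta$. It shows that the characteristic function of $\alpha Q(X)/\sigma_w+\beta L(X)/\sigma_d$ tends to $e^{-t^2/2}$. L\'evy's continuity theorem completes the proof.
\end{proof}

\begin{corollary}\label{cor:tests}
Under the same condition, $S\toD\chi_2^2$, and $\mathsf P(M(\kappa)\le x)\to\Phi(x/\kappa)(2\Phi(x)-1)$ for $x\ge0$, where $\Phi$ is the standard normal distribution function.
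\end{corollary}

\begin{proof}
By exchangeability, $\E[Q(g)g_k]$ does not depend on which $a_{ij}$ are present except through the sum of row $k$ and the sum of all entries of $A$, and it is linear in these. Both vanish, so $R_w$ and $R_d$ are uncorrelated. They are an invertible linear transform of $(R_1,R_2)$, so $S=Z_w^2+Z_d^2$. Both claims now follow from Theorem \ref{thm:main}.
\end{proof}

For nonnegative weights, $\|W\|$ and all the $|b_i|$ are at most $\Delta=\max_id_i$. Thus $\delta\to0$ whenever
\begin{equation}\label{eq:three}
\liminf\omega^2/N>0,\qquad\liminf\sigma_d^2/N>0,\qquad\Delta=o(\sqrt N).
\end{equation}
The next two subsections read \eqref{eq:three} off the conditions of \citet{ZC22}. We work in the usual regime for these tests,
\begin{equation}\label{eq:regime}
n_1\asymp n_2 .
\end{equation}
Their statements leave the sample sizes implicit. Section \ref{sec:sizes} shows that \eqref{eq:regime} is necessary for those statements to hold.

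\subsection{Statistics based on averaging}

The following are Conditions 5.1--5.3 of \citet{ZC22}.

\begin{condition}\label{A1}
$|C_0|\asymp\sum_{(u,v)\in C_0}\frac1{m_um_v}\asymp N$, and $K\asymp\sum_u\frac1{m_u}\asymp N^\alpha$ for some $\alpha\le1$.
\end{condition}

\begin{condition}\label{A2}
Both of the following sums are $o(N^{3/2})$:
\begin{gather*}
\sum_um_u(m_u+e_u)(m_u+t_u+e_{u,2}),\\
\sum_{(u,v)\in C_0}(m_u+m_v+e_u+e_v)\Big(m_u+m_v+\sum_{y\in\V_u\cup\V_v}m_y+e_{u,2}+e_{v,2}\Big).
\end{gather*}
\end{condition}

\begin{condition}\label{A3}
$\displaystyle\sum_u\frac{(e_u-2)^2}{4m_u}-\frac{(|C_0|-K)^2}{N}\asymp N$.
\end{condition}

\begin{theorem}[Zhang and Chen, Theorem 5.5]\label{thm:ave}
In the regime \eqref{eq:regime}, Conditions \ref{A1}--\ref{A3} imply that $(Z_{w,(a)},Z_{d,(a)})^T\toD\mathcal N_2(0,\mathbf I_2)$ under the permutation null distribution.
\end{theorem}

\begin{proof}
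We check \eqref{eq:three}. First, $\omega^2\ge\sum_{(u,v)\in C_0}1/(m_um_v)\asymp N$. Next, a copy of $u$ has degree $d_i=2+(e_u-2)/m_u$. Hence
\[
\sigma_d^2=\sum_i(d_i-2)^2-\frac1N\Big(\sum_i(d_i-2)\Big)^2=\sum_u\frac{(e_u-2)^2}{m_u}-\frac{4(|C_0|-K)^2}N\asymp N .
\]
Finally, each of the $e_u$ edges at $u$ contributes at least $e_u^2$ to the second sum in Condition \ref{A2}. So $\max_ue_u^3=o(N^{3/2})$, and $\Delta\le2+\max_ue_u=o(\sqrt N)$.
\end{proof}

\subsection{Statistics based on taking union}

The following are Conditions 5.8--5.10 of \citet{ZC22}. Here $d_i$ is the degree of $i$ in $\bar G$.

\begin{condition}\label{U1}
$|\bar G|\asymp N$.
\end{condition}

\begin{condition}\label{U2}
$\sum_id_i^2-4|\bar G|^2/N\asymp N$.
\end{condition}

\begin{condition}\label{U3}
Both of the following sums are $o(N^{3/2})$:
\begin{gather*}
\sum_um_u^3(m_u+t_u)\sum_{v\in\{u\}\cup\V_u}m_v(m_v+t_v),\\
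\sum_{(u,v)\in C_0}m_um_v\big[m_u(m_u+t_u)+m_v(m_v+t_v)\big]
\sum_{y\in\{u,v\}\cup\V_u\cup\V_v}\ \sum_{z\in\V_y}m_y(m_y+m_z).
\end{gather*}
\end{condition}

\begin{theorem}[Zhang and Chen, Theorem 5.12]\label{thm:union}
In the regime \eqref{eq:regime}, Conditions \ref{U1}--\ref{U3} imply that $(Z_{w,(u)},Z_{d,(u)})^T\toD\mathcal N_2(0,\mathbf I_2)$ under the permutation null distribution.
\end{theorem}

\begin{proof}
Conditions \ref{U1} and \ref{U2} say that $\omega^2\asymp N$ and $\sigma_d^2\asymp N$. The first sum in Condition \ref{U3} is at least $\max_um_u^3$. In the second, fix $u$ and keep only the terms with $y\in\V_u$ and $z=u$. The edge $(u,v)$ then contributes at least $m_vt_u^2$, and summing over $v\in\V_u$ gives $t_u^3$. A copy of $u$ has degree $m_u-1+t_u$, so $\Delta=o(\sqrt N)$, and \eqref{eq:three} holds.
\end{proof}

Corollary \ref{cor:tests} applies under the conditions of either theorem. This recovers the limits of $S$ and $M(\kappa)$ used for the $p$-value approximations.

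\begin{remark}
Theorem \ref{thm:main} also contains Theorem 1 of \citet{ZhuC24}. Let $W$ be the adjacency matrix of a graph $G$ with $N_{sq}$ four-cycles. Then $\omega^2=|G|$ and $\|W\|^4\le\operatorname{tr}W^4\le8N_{sq}+2\sum_id_i^2$. Their Condition C.1, namely $\sum_id_i^2=o(|G|^{3/2})$ and $N_{sq}=o(|G|^2)$, therefore gives $\|W\|=o(\omega)$. Their Condition C.3 is $\max_i|b_i|=o(\sigma_d)$. They use C.1 and C.3 for the two marginal limits, and a condition stronger than C.3 for the joint limit. By Theorem \ref{thm:main}, C.1 and C.3 already suffice for the joint limit.
\end{remark}

\subsection{The role of the sample sizes}\label{sec:sizes}

Theorems \ref{thm:ave} and \ref{thm:union} cannot be extended to any sequence of sample sizes that violates \eqref{eq:regime}. Passing to a subsequence and relabeling the samples, we may suppose that $p\to0$ and that $n_1$ either tends to infinity or is constant. Take all $m_u=1$, so that the two approaches coincide. Let $C_0$ consist of $k$ disjoint stars with $\ell$ leaves each, together with a perfect matching of the other vertices. Then $Z_d$ is the standardization of the number $J$ of star centers in sample 1.

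If $n_1\to\infty$, choose $k\sim1/p$ and $\ell\sim\sqrt{n_1}$ with $N-k(\ell+1)$ even. Then $|C_0|\sim N/2$ and $\sigma_d^2\sim k\ell^2\sim N$. The four sums in Conditions \ref{A2} and \ref{U3} are at most a constant times $N+k\ell^3=o(N^{3/2})$, so all six conditions hold. But $J\ge0$, and its mean and variance both tend to one. Hence $Z_d\ge-1-o(1)$, which rules out a normal limit.

If $n_1$ is constant, take $\ell=2$ and $k\sim N/6$ with $N-3k$ even. The conditions again hold, and $Z_d$ takes at most $n_1+1$ values.

\section{Conclusion}

The averaging and union statistics are two instances of one weighted edge count. The weight $\hat p$ is exactly the one that removes the linear part of $R_1$, and what remains is a quadratic form with zero row sums. This structure makes the passage to independent labels inexpensive. For comparable sample sizes, the three requirements in \eqref{eq:three} are all that the normal approximation needs from the original conditions.

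\begin{thebibliography}{99}\small

\bibitem[Athreya et~al.(2026)]{A26}
Athreya, S., Bhattacharya, B.~B., Dahiya, Y., Das, K., Ghoshal, S., Maniyar, S. and Roy, E.~S. (2026). Third and fourth moment phenomena for monochromatic edges and applications to graph-based two-sample tests. arXiv:2610.29215.

\bibitem[Bai and Chu(2023)]{BC23}
Bai, Y. and Chu, L. (2023). A robust framework for graph-based two-sample tests using weights. arXiv:2307.12325.

\bibitem[Barbour and Eagleson(1986)]{BE86}
Barbour, A.~D. and Eagleson, G.~K. (1986). Random association of symmetric arrays. \emph{Stochastic Anal. Appl.} \textbf{4}, 239--281.

\bibitem[Chatterjee(2008)]{C08}
Chatterjee, S. (2008). A new method of normal approximation. \emph{Ann. Probab.} \textbf{36}, 1584--1610.

\bibitem[Chen et~al.(2018)]{CCS18}
Chen, H., Chen, X. and Su, Y. (2018). A weighted edge-count two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.} \textbf{113}, 1146--1155.

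\bibitem[Chen and Friedman(2017)]{CF17}
Chen, H. and Friedman, J.~H. (2017). A new graph-based two-sample test for multivariate and object data. \emph{J. Amer. Statist. Assoc.} \textbf{112}, 397--409.

\bibitem[Chen and Zhang(2013)]{CZ13}
Chen, H. and Zhang, N.~R. (2013). Graph-based tests for two-sample comparisons of categorical data. \emph{Statist. Sinica} \textbf{23}, 1479--1503.

\bibitem[Chu and Chen(2019)]{CC19}
Chu, L. and Chen, H. (2019). Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. \emph{Ann. Statist.} \textbf{47}, 382--414.

\bibitem[de~Jong(1987)]{dJ87}
de Jong, P. (1987). A central limit theorem for generalized quadratic forms. \emph{Probab. Theory Related Fields} \textbf{75}, 261--277.

\bibitem[Filmus and Mossel(2019)]{FM19}
Filmus, Y. and Mossel, E. (2019). Harmonicity and invariance on slices of the Boolean cube. \emph{Probab. Theory Related Fields} \textbf{175}, 721--782. arXiv:1507.02713.

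\bibitem[Friedman and Rafsky(1979)]{FR79}
Friedman, J.~H. and Rafsky, L.~C. (1979). Multivariate generalizations of the Wald--Wolfowitz and Smirnov two-sample tests. \emph{Ann. Statist.} \textbf{7}, 697--717.

\bibitem[H\'ajek(1960)]{H60}
H\'ajek, J. (1960). Limiting distributions in simple random sampling from a finite population. \emph{Publ. Math. Inst. Hungar. Acad. Sci.} \textbf{5}, 361--374.

\bibitem[Lu et~al.(2023)]{LYW23}
Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

\bibitem[Nourdin et~al.(2010)]{NPR10}
Nourdin, I., Peccati, G. and Reinert, G. (2010). Stein's method and stochastic analysis of Rademacher functionals. \emph{Electron. J. Probab.} \textbf{15}, 1703--1742.

\bibitem[Pham et~al.(1989)]{PMS89}
Pham, D.~T., M\"ocks, J. and Sroka, L. (1989). Asymptotic normality of double-indexed linear permutation statistics. \emph{Ann. Inst. Statist. Math.} \textbf{41}, 415--427.

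\bibitem[Sz\'ekely and Rizzo(2014)]{SR14}
Sz\'ekely, G.~J. and Rizzo, M.~L. (2014). Partial distance correlation with methods for dissimilarities. \emph{Ann. Statist.} \textbf{42}, 2382--2412.

\bibitem[Tian et~al.(2026)]{TLSD26}
Tian, P., Liu, J., Shi, L. and Ding, P. (2026). Causal inference in two-sided randomization designs: factorial regression, two-way clustering, and covariate adjustment. arXiv:2609.22761.

\bibitem[Tikhomirov(1980)]{T80}
Tikhomirov, A.~N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. \emph{Theory Probab. Appl.} \textbf{25}, 790--809.

\bibitem[Zhang and Chen(2022)]{ZC22}
Zhang, J. and Chen, H. (2022). Graph-based two-sample tests for data with repeated observations. \emph{Statist. Sinica} \textbf{32}, 391--415. arXiv:1711.04349.

\bibitem[Zhu and Chen(2024)]{ZhuC24}
Zhu, Y. and Chen, H. (2024). Limiting distributions of graph-based test statistics on sparse and dense graphs. \emph{Bernoulli} \textbf{30}, 770--796. arXiv:2108.07446.

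\end{thebibliography}

\appendix
\section{Coupling and normal approximation for the centered forms}\label{sec:app}

Put $s=\sqrt{pq}\le1/2$. Let $\xi_1,\dots,\xi_N$ be independent Bernoulli$(p)$ variables, and let $X_i=(\xi_i-p)/s$.

\begin{lemma}\label{lem:couple}
Suppose that $\sigma_w,\sigma_d>0$ and $Npq\to\infty$. Then $g$ and $\xi$ can be coupled so that
\[
\|Z_w-Q(X)/\sigma_w\|_2\to0,\qquad\|Z_d-L(X)/\sigma_d\|_2\to0 .
\]
\end{lemma}

\begin{proof}
Interchanging the samples reverses the signs of $Z_d$ and $L(X)$ and preserves $Z_w$ and $Q(X)$. We may therefore assume $p\le1/2$, so that $p\le2s^2$.

Take independent uniform variables $U_1,\dots,U_N$ on $[0,1]$. Set $\xi_i=1$ when $U_i\le p$, and set $g_i=1$ when $U_i$ is among the $n_1$ smallest. The pairs $(g_i,\xi_i)$ are exchangeable. Write
\[
D_i=\xi_i-g_i,\qquad D_{ij}=\xi_i\xi_j-g_ig_j,\qquad B=\sum_i\xi_i .
\]
The sets $\{i:\xi_i=1\}$ and $\{i:g_i=1\}$ are nested, so
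\[
\sum_iD_i^2=|B-n_1|,\qquad\sum_{i\ne j}D_{ij}^2=|B(B-1)-n_1(n_1-1)|=|B-n_1|\,|B+n_1-1|.
\]
Here $\|B-n_1\|_2=s\sqrt N$ and $\|B+n_1-1\|_2^2=(2n_1-1)^2+n_1q\le4n_1^2$. By exchangeability and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:D}
\E D_1^2\le\frac s{\sqrt N},\qquad\E D_{12}^2\le\frac{2n_1s\sqrt N}{N(N-1)}\le\frac{6s^3}{\sqrt N}.
\end{equation}

We now use the zero sums \eqref{eq:zero}. For fixed $i$, the other entries of $b$ sum to $-b_i$. For a fixed pair $\{i,j\}$, the $a_{kl}$ sum to $-2a_{ij}$ over the pairs that meet $\{i,j\}$ in one point. They therefore sum to $a_{ij}$ over the pairs disjoint from $\{i,j\}$. Expanding the squares gives
\begin{align*}
\E\{L(\xi)-L(g)\}^2&=\sigma_d^2\,\E(D_1^2-D_1D_2)\le2\sigma_d^2\,\E D_1^2,\\
\E\{Q(\xi)-Q(g)\}^2&=\sigma_w^2\,\E(D_{12}^2-2D_{12}D_{13}+D_{12}D_{34})\le4\sigma_w^2\,\E D_{12}^2 .
\end{align*}
The zero sums also give $L(\xi)=sL(X)$ and $Q(\xi)=s^2Q(X)$. Combining these with \eqref{eq:D},
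\[
\left\|\frac{L(g)}{s\sigma_d}-\frac{L(X)}{\sigma_d}\right\|_2^2\le\frac2{\sqrt{Npq}},\qquad
\left\|\frac{Q(g)}{s^2\sigma_w}-\frac{Q(X)}{\sigma_w}\right\|_2^2\le\frac{24}{\sqrt{Npq}} .
\]
The variables $L(X)/\sigma_d$ and $Q(X)/\sigma_w$ have $L^2$ norm one. Hence the norms of $L(g)/(s\sigma_d)$ and $Q(g)/(s^2\sigma_w)$ tend to one. By Lemma \ref{lem:forms}, dividing these two variables by their norms produces $Z_d$ and $Z_w$.
\end{proof}

\begin{lemma}\label{lem:indep}
Let $F=c^TX+\frac12X^THX$, where $H$ is symmetric with zero diagonal and $|c|^2+\frac12\|H\|_F^2=1$. If $\|H\|\le\varepsilon$ and $\max_k|c_k|\le\varepsilon$, then for all real $t$,
\[
\big|\E e^{\ii tF}-e^{-t^2/2}\big|\le(t^2+|t|^3)\,\frac{\varepsilon}{pq}.
\]
\end{lemma}

\begin{proof}
Put $f=c+HX$ and $h=c+\frac12HX$. Then $F=\sum_kX_kh_k$, and neither $f_k$ nor $h_k$ depends on $X_k$. Let $F_k^+$ and $F_k^-$ be the values of $F$ with $\xi_k$ set to $1$ and to $0$. Averaging over $\xi_k$ gives
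\[
\E[X_kh_ke^{\ii tF}]=\E\big[h_k\,s\,(e^{\ii tF_k^+}-e^{\ii tF_k^-})\big].
\]
We have $F_k^+-F_k^-=f_k/s$, and $F$ equals one of $F_k^\pm$. By Taylor's formula at $F$, the quantity $s(e^{\ii tF_k^+}-e^{\ii tF_k^-})$ is within $t^2f_k^2/(2s)$ of $\ii tf_ke^{\ii tF}$. Sum over $k$, and write $\varphi(t)=\E e^{\ii tF}$ and $T=h^Tf$. Since $\varphi'(t)=\ii\,\E[Fe^{\ii tF}]$, we obtain
\begin{equation}\label{eq:ode}
|\varphi'(t)+t\varphi(t)|\le|t|\,\E|T-1|+\frac{t^2}{2s}\sum_k\E|h_k|f_k^2 .
\end{equation}
We bound the two terms using $\E X_1^4=s^{-2}-3$.

For the first term, $T=|c|^2+\frac32(Hc)^TX+\frac12X^TH^2X$ has mean one. For any symmetric matrix $\Gamma$,
\[
\var(X^T\Gamma X)=(\E X_1^4-1)\sum_k\Gamma_{kk}^2+2\sum_{k\ne l}\Gamma_{kl}^2\le s^{-2}\|\Gamma\|_F^2 .
\]
Since $|Hc|\le\varepsilon$ and $\|H^2\|_F\le\sqrt2\,\varepsilon$, it follows that $\E|T-1|\le\frac32\varepsilon+\varepsilon/(\sqrt2s)\le\varepsilon/s^2$.

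For the second term, let $r_k^2=\sum_lH_{kl}^2\le\varepsilon^2$. Then $\E(HX)_k^4\le(\E X_1^4+3)r_k^4=s^{-2}r_k^4$, so
\[
\sum_k\E f_k^4\le8\sum_k(c_k^4+s^{-2}r_k^4)\le\frac{16\varepsilon^2}{s^2},\qquad
\sum_k\E h_k^2=|c|^2+\tfrac14\|H\|_F^2\le1 .
\]
By the Cauchy--Schwarz inequality, $\sum_k\E|h_k|f_k^2\le4\varepsilon/s$.

The right side of \eqref{eq:ode} is thus at most $(|t|+2t^2)\varepsilon/s^2$. Integrating $(e^{t^2/2}\varphi)'=e^{t^2/2}(\varphi'+t\varphi)$ from $0$ to $t$ gives the claim.
\end{proof}

\end{document}
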